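\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}

\title{Sharper Convergence Factors of the Greedy Kaczmarz Method\\
for Consistent Linear Systems with Correlated Rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By estimating the residual at a point between two consecutive iterates, we sharpen the convergence theorem of Li and Zhang [H. Li and Y. Zhang, A novel greedy Kaczmarz method for solving consistent linear systems, arXiv:2004.02062] for the same method and under the same assumptions. For $m$ rows of unit length, the denominator $m-1$ in the convergence factor is replaced by $m-1-(\nu-\lambda)/4$, and for real data also by $m-3\nu/4+\lambda$. Here $\lambda$ is the smallest positive eigenvalue of $A^*A$ and $\nu\in[1,m]$ is the smallest squared column norm of $AA^*$. For strongly correlated rows we also improve the estimate of Nutini et al. On real systems of rank at least two with unit rows, the gain in the guaranteed decrease per iteration tends to four as the rows become parallel. Explicit families of matrices attain the new constants in the ill-conditioned limit. For unit rows, no rule for selecting rows can gain more than four times the prefactor of its error estimate.
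\end{abstract}

\section{Introduction}
This paper concerns the iterative solution of a consistent system
\begin{equation}\label{sys}
Ax=b,\qquad A\in\mathbb C^{m\times n},\quad b\in\mathbb C^m .
\end{equation}
Each step of the Kaczmarz method \cite{Kaczmarz} projects the iterate onto the hyperplane of one equation. Agmon \cite{Agmon} and Motzkin and Schoenberg \cite{Motzkin} selected this equation greedily. Strohmer and Vershynin \cite{SV} selected it at random and obtained a linear rate for the resulting randomized Kaczmarz (RK) method. In 2016, Nutini et al.\ \cite{Nutini} bounded the rate of the maximum residual rule by means of a Hoffman-type constant $\sigma$. They also gave a multi-step estimate, which has the same convergence factor when the rows have equal norms. Bai and Wu then introduced the greedy randomized Kaczmarz method \cite{BW1} and its relaxed version (RGRK) \cite{BW2}, whose analysis was refined in \cite{DuGao,Su}. Estimates involving the shape of the residuals met during the run can be found in \cite{HN,HM}.

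In 2020, Li and Zhang \cite{LZ} proposed the greedy Kaczmarz (GK) method, which takes a row of largest residual and breaks ties by distance. Their convergence factor is $1-\lambda/(\alpha\beta(m-1))$, where $\lambda$ is the smallest positive eigenvalue of $A^*A$, and $\alpha$ and $\beta$ account for ties and row norms. To our knowledge, the best previous a priori factors of this method for general matrices with unit rows are $1-\lambda/(m-1)$ and $1-\sigma^2$. Both are obtained by bounding the error of one iterate by its own residual.

Here we bound the error at a point between two consecutive iterates. This point is no closer to the solution than the later iterate, but correlations between the rows force its residual to be small. For unit rows, let $\nu$ be the smallest squared column norm of $AA^*$ and let $\gamma$ be the smallest modulus of an entry of $AA^*$. For initial guesses in the column space of $A^*$, we obtain the following convergence factors, where $y_+=\max\{y,0\}$.
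\begin{center}
\renewcommand{\arraystretch}{2.2}
\begin{tabular}{ccc}
\hline
previous & new, all systems & new, real data\\ \hline
$1-\dfrac{\lambda}{m-1}$ & $1-\dfrac{\lambda}{m-1-(\nu-\lambda)/4}$ & $1-\dfrac{\lambda}{m-3\nu/4+\lambda}$\\
$1-\sigma^2$ & $1-\dfrac{\sigma^2}{1-(\gamma^2-\sigma^2)_+/4}$ & $1-\dfrac{\sigma^2}{(1-\gamma/2)^2+\sigma^2}$\\[6pt] \hline
\end{tabular}
\end{center}
The convergence theorems themselves allow arbitrary row norms. The second column is never worse than the first. The third column gains a factor close to four on large real systems with strongly correlated rows. The gain is thus a constant factor, and it may be small or absent for sparse or nearly orthogonal rows. We also show that four is the largest gain possible for unit rows, up to the prefactor of the estimate.

Row correlations have been exploited before for other Kaczmarz methods. Needell and Ward \cite{NW} used the smallest and largest correlations to analyze a randomized two-row method, and Yu and Diakonikolas \cite{YD} recently gave correlation-dependent bounds for the cyclic method. In a related direction, Bai and Wu \cite{BW3} sharpened the estimate for the RK method.

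Section~\ref{sec2} recalls the GK method and proves two lemmas. The convergence theorems are given in Section~\ref{sec3}, and their sharpness is examined in Section~\ref{sec4}.

\section{Notation and preliminaries}\label{sec2}
We write $A^{(i)}$ for the $i$th row of $A$ and $z^{(j)}$ for the $j$th entry of a vector $z$. Throughout, $m\ge2$ and $A$ has no zero row. The least-norm solution of \eqref{sys} is $x_\star=A^\dagger b$, and the initial guess $x_0$ lies in $\range(A^*)$. The data are called \emph{real} if $A$, $b$ and $x_0$ are real, and in that case all vectors are taken to be real. The constants
\begin{equation}\label{const}
\lambda=\min_{0\ne x\in\range(A^*)}\frac{\|Ax\|_2^2}{\|x\|_2^2},\qquad
\sigma=\min_{0\ne x\in\range(A^*)}\frac{\|Ax\|_\infty}{\|x\|_2}
\end{equation}
are positive and satisfy $\sigma^2\ge\lambda/m$. We measure the correlations between rows by
\[
c_{ij}=\frac{|A^{(j)}(A^{(i)})^*|}{\|A^{(i)}\|_2^2},\qquad
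\gamma=\min_{i,j}c_{ij},\qquad
\nu_t=\min_i\sum_{j=1}^m\min\Big\{\frac{c_{ij}}t,1\Big\}^2\quad(0<t\le1),
\]
and put $\nu=\nu_1$. Since $c_{ii}=1$, we have $0\le\gamma\le1$ and $1\le\nu_t\le m$. For unit rows, $\gamma$ and $\nu$ are the numbers used in the introduction.

\begin{algorithm}[ht]
\caption{The GK method \cite{LZ}}\label{alg}
\begin{algorithmic}
\STATE Input: $A$, $b$, $x_0$.
\FOR{$k=0,1,2,\ldots$}
\STATE Form $r_k=b-Ax_k$ and $\mathcal R_k=\{i:|r_k^{(i)}|=\|r_k\|_\infty\}$.
\STATE Take $i_k\in\mathcal R_k$ for which $|r_k^{(i_k)}|/\|A^{(i_k)}\|_2$ is largest.
\STATE Put $x_{k+1}=x_k+r_k^{(i_k)}(A^{(i_k)})^*/\|A^{(i_k)}\|_2^2$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

For the iterates of Algorithm~\ref{alg}, let
\[
E_k=\|x_k-x_\star\|_2^2,\qquad D_k=E_k-E_{k+1},\qquad \rho_k=\|r_k\|_\infty .
\]
Let $\omega$ be any number such that $\|A^{(i_k)}\|_2^2\le\omega$ for all $k$. One may always take $\omega=\max_i\|A^{(i)}\|_2^2$. Our proofs use only $i_k\in\mathcal R_k$, so they hold for every way of breaking ties.

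All iterates lie in $\range(A^*)$, and $r_{k+1}^{(i_k)}=0$. Hence $x_{k+1}-x_\star$ is orthogonal to $x_k-x_{k+1}$, and $D_k=\rho_k^2/\|A^{(i_k)}\|_2^2$. Consequently,
\begin{equation}\label{basic}
\rho_k^2\le\omega D_k\quad(k\ge0),\qquad \|r_k\|_2^2\le(m-1)\rho_k^2\quad(k\ge1).
\end{equation}
Together with \eqref{const}, this gives the known estimates
\begin{align}
E_{k+1}&\le\Big(1-\frac{\lambda}{\omega(m-1)}\Big)E_k,&&k\ge1,\label{old1}\\
E_{k+1}&\le\Big(1-\frac{\sigma^2}{\omega}\Big)E_k,&&k\ge0.\label{old2}
\end{align}
The convergence factor in the main theorem of \cite{LZ} is that of \eqref{old1} with $\omega=\alpha\beta$, where $\alpha=\max_k|\mathcal R_k|$ and $\beta=\max_k\sum_{i\in\mathcal R_k}\|A^{(i)}\|_2^2$. The estimate \eqref{old2} is due to Nutini et al.\ \cite{Nutini}.

For $0\le s\le1$, the point $sx_k+(1-s)x_{k+1}$ has the residual
\[
w_k(s)=sr_k+(1-s)r_{k+1}.
\]
By the orthogonality above, its squared distance from $x_\star$ is $E_{k+1}+s^2D_k$. So \eqref{const} yields
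\begin{equation}\label{seg}
\lambda(E_{k+1}+s^2D_k)\le\|w_k(s)\|_2^2,\qquad
\sigma^2(E_{k+1}+s^2D_k)\le\|w_k(s)\|_\infty^2 .
\end{equation}
The correlations enter through the update formula, which gives
\begin{equation}\label{jump}
|r_k^{(j)}-r_{k+1}^{(j)}|=c_{i_kj}\,\rho_k,\qquad j=1,\ldots,m.
\end{equation}

Our first lemma turns an inequality over two steps into a linear rate.

\begin{lemma}\label{lemrec}
Let $\{E_k\}$ be a nonnegative nonincreasing sequence, let $D_k=E_k-E_{k+1}$, and let $a\ge0$, $a'>0$ and $\kappa>0$. Suppose that one of the following conditions holds for all $k\ge k_0$, and define $q$ accordingly.
\begin{enumerate}
\item[(i)] $0<a\le a'$ and $\kappa(E_k+E_{k+1})/2\le aD_k+a'D_{k+1}$, with $q=1-\kappa/(a+a')$.
\item[(ii)] $\kappa E_{k+1}\le aD_k+a'D_{k+1}$, with $q=1-\kappa/(a+a'+\kappa)$.
\end{enumerate}
Then $E_k\le q^{k-k_0-1}E_{k_0}$ for all $k>k_0$.
\end{lemma}

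\begin{proof}
Put $\Psi_k=aE_k+a'E_{k+1}$. Then
\[
\Psi_k-\Psi_{k+1}=aD_k+a'D_{k+1},\qquad (a+a')E_{k+1}\le\Psi_k\le(a+a')E_k .
\]
In case (i), $a\le a'$ implies $\Psi_k\le(a+a')(E_k+E_{k+1})/2$, so $\Psi_k-\Psi_{k+1}\ge\kappa\Psi_k/(a+a')$. In case (ii), we have $\Psi_k-\Psi_{k+1}\ge\kappa\Psi_{k+1}/(a+a')$. In both cases $\Psi_{k+1}\le q\Psi_k$ for $k\ge k_0$.

A negative $q$ can occur only in case (i). It forces $\Psi_{k_0}=0$, hence $E_{k_0}=0$, and the claim is trivial. If $q\ge0$, then
\[
(a+a')E_k\le\Psi_{k-1}\le q^{k-k_0-1}\Psi_{k_0}\le q^{k-k_0-1}(a+a')E_{k_0}.\qedhere
\]
\end{proof}

The second lemma is the key to the real case. It provides one weight $s$ that serves all entries of the residual at once, even when $\rho_k$ and $\rho_{k+1}$ are very different.

\begin{lemma}\label{lemreal}
Let $\rho,\rho'\ge0$ and $\tau>0$. There is $s\in[0,1]$ such that all real numbers $\xi,\xi'$ with $|\xi|\le\rho$ and $|\xi'|\le\rho'$ satisfy
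\[
|s\xi+(1-s)\xi'|\le\frac{\rho+\rho'}2-\frac\tau2\min\Big\{\frac{|\xi-\xi'|}{\tau},1\Big\}^2 .
\]
\end{lemma}

\begin{proof}
Let $P(y)$ be the point of $[-1,1]$ nearest to $y$, and put
\[
\varepsilon=\rho'-\rho,\quad \phi=P(\varepsilon/\tau),\quad s=\frac{1+\phi}2,\quad
\delta=\xi-\xi',\quad \eta=P(\delta/\tau).
\]
Note that $s$ does not depend on $\xi$ and $\xi'$. The numbers $\rho'-\xi'$ and $\rho-\xi$ are nonnegative and their difference is $\varepsilon+\delta$, so their sum is at least $|\varepsilon+\delta|$. Hence
\begin{equation}\label{l1}
s\xi+(1-s)\xi'=\frac{\xi+\xi'+\phi\delta}2\le\frac{\rho+\rho'}2-\frac{|\varepsilon+\delta|-\phi\delta}2 .
\end{equation}
If $|\varepsilon|\ge\tau$, then $\phi$ is the sign of $\varepsilon$, and
\[
|\varepsilon+\delta|-\phi\delta\ge\phi\varepsilon=|\varepsilon|\ge\tau\eta^2 .
\]
If $|\varepsilon|<\tau$, then $\varepsilon=\tau\phi$, and
\[
|\varepsilon+\delta|-\phi\delta\ge\eta(\tau\phi+\delta)-\phi\delta
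=\tau\eta^2+(\eta-\phi)(\delta-\tau\eta)\ge\tau\eta^2 .
\]
Indeed, the last product vanishes when $|\delta|\le\tau$. Otherwise $\eta=\pm1$, and both of its factors have the sign of $\eta$.

Thus the right side of \eqref{l1} is at most $(\rho+\rho'-\tau\eta^2)/2$. The same argument applies to $(-\xi,-\xi')$, with the same $s$ and $\eta^2$. Since $|\eta|=\min\{|\delta|/\tau,1\}$, the lemma follows.
\end{proof}

\section{Sharper convergence factors of the GK method}\label{sec3}
We begin with the theorem that covers every consistent system. Its proof uses the midpoint of two consecutive iterates.

\begin{theorem}\label{thmC}
Let the system \eqref{sys} be consistent and let $x_0\in\range(A^*)$. The iterates of Algorithm~\ref{alg} satisfy
\begin{equation}\label{C1}
\|x_k-x_\star\|_2^2\le\left(1-\frac{\lambda}{\omega(m-1)-\frac14(\omega\nu-\lambda)_+}\right)^{k-2}\|x_1-x_\star\|_2^2,\qquad k\ge2,
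\end{equation}
and
\begin{equation}\label{C2}
\|x_k-x_\star\|_2^2\le\left(1-\frac{\sigma^2}{\omega-\frac14(\omega\gamma^2-\sigma^2)_+}\right)^{k-1}\|x_0-x_\star\|_2^2,\qquad k\ge1.
\end{equation}
\end{theorem}

\begin{proof}
The parallelogram law and \eqref{jump} give, for every $j$,
\begin{equation}\label{par}
|w_k^{(j)}(1/2)|^2=\frac{|r_k^{(j)}|^2+|r_{k+1}^{(j)}|^2}2-\frac{c_{i_kj}^2\rho_k^2}4 .
\end{equation}
Let $k\ge1$. We sum \eqref{par} over $j$ and use $\sum_jc_{i_kj}^2\ge\nu$, \eqref{basic} and \eqref{seg} to get
\[
\lambda\Big(E_{k+1}+\frac{D_k}4\Big)\le\Big(\frac{m-1}2-\frac\nu4\Big)\rho_k^2+\frac{m-1}2\rho_{k+1}^2 .
\]
Both coefficients on the right are nonnegative, because $\nu\le m\le2(m-1)$. We may therefore replace $\rho_k^2$ and $\rho_{k+1}^2$ by $\omega D_k$ and $\omega D_{k+1}$. If $\omega\nu\ge\lambda$, adding $\lambda D_k/4$ to both sides then gives
\begin{equation}\label{recC}
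\lambda\,\frac{E_k+E_{k+1}}2\le\Big(\frac{\omega(m-1)}2-\frac{(\omega\nu-\lambda)_+}4\Big)D_k+\frac{\omega(m-1)}2D_{k+1},
\end{equation}
where the coefficient of $D_k$ is at least $\lambda/4>0$. If $\omega\nu<\lambda$, then \eqref{recC} follows by averaging \eqref{old1} at the indices $k$ and $k+1$. Lemma~\ref{lemrec}(i) with $k_0=1$ now yields \eqref{C1}.

Next let $k\ge0$. Taking the maximum over $j$ in \eqref{par} and using \eqref{seg}, we obtain
\[
\sigma^2\Big(E_{k+1}+\frac{D_k}4\Big)\le\Big(\frac12-\frac{\gamma^2}4\Big)\rho_k^2+\frac12\rho_{k+1}^2 .
\]
The same two cases, with \eqref{old2} in place of \eqref{old1}, lead to
\[
\sigma^2\,\frac{E_k+E_{k+1}}2\le\Big(\frac\omega2-\frac{(\omega\gamma^2-\sigma^2)_+}4\Big)D_k+\frac\omega2D_{k+1}.
\]
So \eqref{C2} follows from Lemma~\ref{lemrec}(i) with $k_0=0$.
\end{proof}

\begin{remark}
With $\omega=\beta$, the convergence factor in \eqref{C1} is never larger than the factor $1-\lambda/(\alpha\beta(m-1))$ of \cite{LZ}, although the exponent lags by one iteration. It is strictly smaller than the factor in \eqref{old1} whenever $\omega\nu>\lambda$. For unit rows and $\omega=1$,
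\[
\nu=\min_i\|A(A^{(i)})^*\|_2^2\ge\lambda .
\]
The improvement is then strict unless some $(A^{(i)})^*$ is an eigenvector of $A^*A$ for $\lambda$.
\end{remark}

A complex entry of the residual can move along a circle, so a jump $c_{ij}\rho_k$ reduces its size at the midpoint only to second order in $c_{ij}$. For a real entry the reduction is of first order. This leads to our main theorem.

\begin{theorem}\label{thmR}
Let the system \eqref{sys} be consistent, let $x_0\in\range(A^*)$, and let the data be real. For $0<t\le1$ put
\[
M_t=m-t\Big(1-\frac t4\Big)\nu_t,\qquad\text{so that}\quad M_1=m-\frac34\nu .
\]
For every such $t$, the iterates of Algorithm~\ref{alg} satisfy
\begin{equation}\label{R1}
\|x_k-x_\star\|_2^2\le\left(1-\frac{\lambda}{\omega M_t+\lambda}\right)^{k-1}\|x_0-x_\star\|_2^2,\qquad k\ge1.
\end{equation}
Moreover,
\begin{equation}\label{R2}
\|x_k-x_\star\|_2^2\le\left(1-\frac{\sigma^2}{\omega(1-\gamma/2)^2+\sigma^2}\right)^{k-1}\|x_0-x_\star\|_2^2,\qquad k\ge1.
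\end{equation}
\end{theorem}

\begin{proof}
Fix $k\ge0$ and $t\in(0,1]$, and put
\[
H=\frac{\rho_k+\rho_{k+1}}2,\qquad Q=\frac{(1-t)\rho_k+\rho_{k+1}}2,\qquad
\pi_j=\min\Big\{\frac{c_{i_kj}}t,1\Big\}^2 .
\]
Then $0\le Q\le H$, $0\le\pi_j\le1$ and $\sum_j\pi_j\ge\nu_t$. The Cauchy--Schwarz inequality and \eqref{basic} give
\begin{equation}\label{HQ}
H^2\le\frac\omega2(D_k+D_{k+1}),\qquad
Q^2\le\frac{\omega(2-t)}4\big((1-t)D_k+D_{k+1}\big).
\end{equation}
In these two bounds, the coefficients of $D_k$ and $D_{k+1}$ add up to $\omega$ and to $\omega(1-t/2)^2$, respectively.

If $\rho_k>0$, we apply Lemma~\ref{lemreal} with $\rho=\rho_k$, $\rho'=\rho_{k+1}$ and $\tau=t\rho_k$. By \eqref{jump}, there is $s\in[0,1]$ such that
\begin{equation}\label{entry}
|w_k^{(j)}(s)|\le H-\frac{t\rho_k}2\pi_j=(1-\pi_j)H+\pi_jQ,\qquad j=1,\ldots,m .
\end{equation}
If $\rho_k=0$, then $r_k=r_{k+1}=0$ and \eqref{entry} holds for any $s$. From \eqref{seg}, \eqref{entry} and the convexity of the square, we get
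\[
\lambda E_{k+1}\le\sum_{j=1}^m\big((1-\pi_j)H^2+\pi_jQ^2\big)\le(m-\nu_t)H^2+\nu_tQ^2 .
\]
Substituting \eqref{HQ} gives $\lambda E_{k+1}\le aD_k+a'D_{k+1}$, where $a\ge0$ and $a'>0$ do not depend on $k$, and
\[
a+a'=\omega(m-\nu_t)+\omega\nu_t(1-t/2)^2=\omega M_t .
\]
Lemma~\ref{lemrec}(ii) with $k_0=0$ proves \eqref{R1}.

To prove \eqref{R2}, take $t=\gamma$. If $\gamma>0$, then every $\pi_j$ equals $1$, and \eqref{entry} reads $\|w_k(s)\|_\infty\le Q$. If $\gamma=0$, define $Q$ by the same formula with $t=0$. Then $\|w_k(1/2)\|_\infty\le Q$ by the triangle inequality, and \eqref{HQ} remains valid. In both cases \eqref{seg} and \eqref{HQ} give
\[
\sigma^2E_{k+1}\le\frac{\omega(2-\gamma)}4\big((1-\gamma)D_k+D_{k+1}\big),
\]
and Lemma~\ref{lemrec}(ii) yields \eqref{R2}.
\end{proof}

\begin{remark}\label{rmkgain}
We call $(1-q_{\rm new})/(1-q_{\rm old})$ the \emph{gain} of a convergence factor $q_{\rm new}$ over $q_{\rm old}$. Take $\omega=\max_i\|A^{(i)}\|_2^2$. The gains of \eqref{R1} over \eqref{old1} and of \eqref{R2} over \eqref{old2} are
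\[
\frac{m-1}{M_t+\lambda/\omega}\qquad\text{and}\qquad\frac1{(1-\gamma/2)^2+\sigma^2/\omega},
\]
and $M_\gamma=m(1-\gamma/2)^2$ if $\gamma>0$. When $\rank(A)\ge2$, the additive terms obey
\[
\frac{\lambda}{m\omega}\le\frac1{\rank(A)},\qquad
\frac{\lambda}{m\omega}\le\frac{\sigma^2}{\omega}\le\min\Big\{1-\gamma^2,\ \frac{4\ln(2m)}{\rank(A)}\Big\}.
\]
The first bound comes from the trace of $A^*A$. The bound $1-\gamma^2$ follows by testing \eqref{const} with a vector orthogonal to a longest row. For the last bound, take a standard Gaussian vector $x$ in $\range(A^*)$ and use Jensen's inequality:
\[
\frac{\sigma^2\rank(A)}{\omega}\le\frac{\mathbb E\|Ax\|_\infty^2}{\omega}
\le4\ln\sum_{j=1}^m\mathbb E\exp\frac{(A^{(j)}x)^2}{4\omega}\le4\ln(\sqrt2\,m).
\]
In particular, as $\gamma\to1$ the two gains, with $t=\gamma$, tend to $4(m-1)/m$ and $4$.
\end{remark}

\begin{remark}
Let the entries of $A$ be independent and uniform on $[c,1]$ with $0\le c<1$, a common model of coherent rows (cf.\ \cite{NW}). Let $m\to\infty$ and $n/\ln m\to\infty$. By Hoeffding's inequality and a union bound, $\gamma$ tends in probability to the squared mean of an entry divided by its second moment, which is $3(1+c)^2/(4(1+c+c^2))$. By Remark~\ref{rmkgain}, both gains, with $t=\gamma$, tend to $2.56$ for $c=0$ and to $(56/29)^2\approx3.73$ for $c=1/2$.
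\end{remark}

\begin{remark}
Theorem~\ref{thmR} can be compared with the actual speed of the RK method. Let the rows be real unit vectors, and let $x_0-x_\star$ be an eigenvector of $A^*A$ for $\lambda$. The RK iterates satisfy $\mathbb E(x_k-x_\star)=(1-\lambda/m)^k(x_0-x_\star)$; see \cite{Steinerberger}. Hence their mean squared error is at least $(1-\lambda/m)^{2k}E_0$. The factor in \eqref{R1} is smaller than $(1-\lambda/m)^2$ whenever $M_t+\lambda\le m/2$. This holds for $t=\gamma$ if $(1-\gamma/2)^2+1/\rank(A)\le1/2$.
\end{remark}

\begin{remark}
The RGRK method with relaxation parameter $1$ is the maximum residual rule applied to the system with normalized rows. The constant $\sigma^2$ of that system is at least $\lambda/\|A\|_F^2$ \cite{Nutini}. For real data, \eqref{R2} therefore gives this method the convergence factor
\[
1-\frac{\lambda}{(1-\bar\gamma/2)^2\|A\|_F^2+\lambda},
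\]
where $\bar\gamma$ is the smallest absolute cosine between two rows. The denominator in \cite{BW2,Su} is $\|A\|_F^2-\min_i\|A^{(i)}\|_2^2$.
\end{remark}

\section{Sharpness of the estimates}\label{sec4}
In this section the rows have unit length and $\omega=1$. We first give systems on which the GK iterates can be written down exactly.

\begin{theorem}\label{thmex}
Let $m$ and $p$ be even with $2\le p\le m/2$, and let $0\le g<1$. Put $h=(1-g/2)^2$ in the real case and $h=1-g^2/4$ in the complex case. In each case, and for all small $\theta>0$, there are a consistent $m\times3$ system with unit rows and an initial guess for which the GK iterates satisfy $E_k=q^k$, where $q=\cos^22\theta$. As $\theta\to0$,
\[
\gamma\to g,\qquad \nu\to p+(m-p)g^2,\qquad
\frac{\lambda}{1-q}\to\frac p4+(m-p)h,\qquad \frac{\sigma^2}{1-q}\to h .
\]
\end{theorem}

\begin{proof}
Let $\hat g=g$ in the real case and $\hat g=\mathrm ig$ in the complex case. Put
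\[
u=2\sqrt h\cos\theta,\qquad z=(1-u^2\sin^2\theta-g^2\cos^2\theta)^{1/2}.
\]
Then $|u\pm\hat g|<2$ in both cases. For small $\theta$ we have $u>1$, and $z\to\sqrt{1-g^2}>0$ as $\theta\to0$. Let $A$ have $p/2$ copies of each of the rows
\[
(\sin\theta,\ \cos\theta,\ 0),\qquad(\sin\theta,\ -\cos\theta,\ 0),
\]
which we call rows of the first kind, and $(m-p)/2$ copies of each of the rows
\[
(u\sin\theta,\ \hat g\cos\theta,\ z),\qquad(u\sin\theta,\ -\hat g\cos\theta,\ -z),
\]
which we call rows of the second kind. This matrix has unit rows and rank three. Take $b=0$ and $x_0=(\cos\theta,\sin\theta,0)^T$. We claim that
\[
x_k=(\cos2\theta)^k\big(\cos\theta,\ (-1)^k\sin\theta,\ 0\big)^T .
\]
At this point the moduli of the residuals, divided by $(\cos2\theta)^k\sin\theta\cos\theta$, are $2$ and $0$ on the rows of the first kind, and $|u\pm\hat g|<2$ on the others. So the working row is a copy of $(\sin\theta,(-1)^k\cos\theta,0)$, and the update formula gives the claim for $k+1$. Hence $E_k=q^k$, with $1-q=4\sin^2\theta\cos^2\theta$.

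As $\theta\to0$, $c_{ij}$ tends to $1$ for rows of the same kind and to $g$ for rows of different kinds. Since $p\le m-p$, this gives the limits of $\gamma$ and $\nu$.

By the symmetry of the signs, $A^*A$ is block diagonal. Its first block is the number $(p+(m-p)u^2)\sin^2\theta$, and its second block tends to a positive definite $2\times2$ matrix. For small $\theta$ the first block therefore equals $\lambda$, which gives the third limit.

Finally, testing \eqref{const} with $(1,0,0)^T$ shows that $\sigma\le u\sin\theta$. For any $x$, averaging the two rows of the second kind gives $u\sin\theta\,|x^{(1)}|\le\|Ax\|_\infty$. The second block of $A^*A$ gives $|x^{(2)}|^2+|x^{(3)}|^2\le K\|Ax\|_\infty^2$, with $K$ independent of $\theta$. Thus
\[
(u\sin\theta)^{-2}\le\sigma^{-2}\le(u\sin\theta)^{-2}+K,
\]
and the last limit follows.
\end{proof}

\begin{remark}
For even $m\ge4$, these examples attain the constants of Section~\ref{sec3} in the ill-conditioned limit. The constants $1-\gamma^2/4$ in \eqref{C2} and $(1-\gamma/2)^2$ in \eqref{R2} are attained for every limiting value of $\gamma$ in $[0,1)$. The complex examples with $p=2$ attain $m-1-\nu/4$ in \eqref{C1} for every limiting value of $\nu$ in $[2,m)$. The real examples with $g=0$ attain $m-3\nu/4$ in \eqref{R1} for every even limiting value of $\nu$ in $[2,m/2]$. The complex examples with $g>0$ also show that Theorem~\ref{thmR} fails for complex data.
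\end{remark}

The last theorem limits the gain over \eqref{old2} for each individual matrix and for every rule of selecting the working rows. Its proof uses the sum of the step lengths, a standard device in greedy approximation \cite{DT}.

\begin{theorem}\label{thmlow}
For every consistent system with unit rows, there is $x_0\in\range(A^*)$ with $x_0\ne x_\star$ and the following property. If the Kaczmarz iterates for some sequence of working rows satisfy $E_k\le Cq^kE_0$ for all $k\ge0$, with $0<q<1$, then
\[
1-q\le4C\sigma^2 .
\]
\end{theorem}

\begin{proof}
Choose a unit vector $v\in\range(A^*)$ with $\|Av\|_\infty=\sigma$, and let $x_0=x_\star+v$. Each difference $x_k-x_{k+1}$ is a multiple of some $(A^{(i)})^*$ and has length $\sqrt{D_k}$. Since $x_k\to x_\star$,
\[
1=\sum_{k\ge0}v^*(x_k-x_{k+1})\le\sigma\sum_{k\ge0}\sqrt{D_k}.
\]
Put $\zeta=\sqrt q$. As $\zeta^{-k}E_k\to0$, summation by parts gives
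\[
\sum_{k\ge0}\zeta^{-k}D_k=E_0+(1-\zeta)\sum_{k\ge1}\zeta^{-k}E_k\le C(1+\zeta).
\]
By the Cauchy--Schwarz inequality,
\[
1\le\sigma^2\Big(\sum_{k\ge0}\zeta^k\Big)\Big(\sum_{k\ge0}\zeta^{-k}D_k\Big)
\le C\sigma^2\frac{(1+\zeta)^2}{1-q}\le\frac{4C\sigma^2}{1-q}.\qedhere
\]
\end{proof}

\begin{remark}
The estimate \eqref{R2} has this form with $C=1/q\le1+4\sigma^2$. For real unit rows with $\rank(A)\ge2$ and $\gamma\to1$, Remark~\ref{rmkgain} gives $\sigma\to0$, so that $C\to1$ and $1-q=(4-o(1))\sigma^2$. On such systems, no rule for selecting the working rows admits an asymptotically better estimate that holds for all initial guesses and has a prefactor tending to one.
\end{remark}

\end{document}
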